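# A short proof of nearly optimal quantum query bounds for Hurwitz stability testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $A\in\mathbb C^{n\times n}$ is given by an exact normalized block-encoding, together with a number $\nu$ satisfying $0<\nu\le\omega_A:=\min_{t\in\mathbb R}\sigma_{\min}(A-\mathrm itI)$. Fitzsimmons, Serry, Kumari and Liu showed that deciding with bounded error whether $A$ is Hurwitz requires $\Omega(\sqrt n/\nu)$ queries. They gave upper bounds of $O(\sqrt n\,\nu^{-2}\log(\sqrt n/\nu))$ in general and $O(\sqrt n\,\nu^{-1}\log n)$ for normal matrices.

We give a short, self-contained proof of these bounds that needs no matrix sign function, approximation theory or singular value transformation. The algorithm averages the powers of a product of two reflections, and its analysis rests on Parseval's identity and a telescoping sum. The argument also improves the two upper bounds, to $O(\sqrt{n\log(e/\nu)}/\nu)$ and $O(\sqrt n/\nu)$ respectively. In particular, the second factor of $1/\nu$ in the general case, whose necessity was left open, is not needed. All bounds count queries rather than gates.

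## 1 Introduction

How hard is it to tell whether a linear system is stable? All solutions of $\dot x=Ax$ decay precisely when $A$ is *Hurwitz*, meaning that its eigenvalues have negative real parts. Fitzsimmons, Serry, Kumari and Liu [1] studied the quantum query complexity of this decision, given a block-encoding of $A$ and a lower bound $\nu>0$ on
$$
\omega_A=\min_{t\in\mathbb R}\sigma_{\min}(A-\mathrm itI).
$$

Their algorithm builds the spectral projector of the right half-plane and tests whether it vanishes. The proof combines a Padé approximant, a contour estimate of its error, a well-conditioned linearization, inversion by quantum singular value transformation, and amplitude estimation. Normal matrices use a second construction. Since the output is a single bit, this raises a question:

> *Can stability be decided by an elementary argument that never constructs the projector?*

We show that it can, and with fewer queries.

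### 1.1 Main results, proof strategy, and scope

Table 1 lists the bounds. Each upper bound proved here implies the corresponding one in [1], under the same hypotheses. The general case includes nondiagonalizable matrices.

| Input | Upper bound in [1] | Upper bound here (Theorem 2) | Lower bound ([1]; Theorem 1) |
|---|---|---|---|
| Normal $A$ | $O\big(\frac{\sqrt n}{\nu}\log n\big)$ | $O\big(\frac{\sqrt n}{\nu}\big)$ | $\Omega\big(\frac{\sqrt n}{\nu}\big)$ |
| General $A$ | $O\big(\frac{\sqrt n}{\nu^2}\log\frac{\sqrt n}{\nu}\big)$ | $O\big(\frac{\sqrt n}{\nu}\sqrt{\log\frac e\nu}\big)$ | $\Omega\big(\frac{\sqrt n}{\nu}\big)$ |

*Table 1. Queries to an exact normalized block-encoding of $A$, with $0<\nu\le\omega_A$ supplied and error probability at most $1/3$.*

The upper bounds come from the matrix recurrence
$$
(I-A)X_k=(I+A)X_{k-1},\qquad X_0=I.
$$
If $A$ is Hurwitz, its solution is small in a weighted $\ell^2$ norm (Lemma 3). If not, a single left eigenvector shows that even an approximate solution must be large (proof of Theorem 2). A standard two-reflection test distinguishes these cases (Lemma 2). The normal and general algorithms differ only in their weights and the resulting number of iterations.

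The contribution is the proof of the upper bounds. The lower bound is the argument of [1] in condensed form. Unlike [1], we do not produce a block-encoding of the projector or give gate counts.

Section 2 fixes the model, and Section 3 proves the lower bound. Sections 4 and 5 prove the upper bounds. Section 6 records two by-products, one of which is the zero test for idempotents from [1].

### 1.2 Related work

#### 1.2.1 Stability testing and query bounds

The closest work is [1], which contains the only earlier proof we know of an upper bound for general $A$ in terms of $n$ and $\nu$ alone. We take from it the problem, the hard instances, and the use of a maximally entangled initial state, which appears below as the matrix $I/\sqrt n$. Its linearization also couples $I+A$ and $I-A$ through a shift. There the shift wraps around and the system is inverted; here neither happens.

The lower bound uses the hybrid method of Bennett, Bernstein, Brassard and Vazirani [2]. Mande and de Wolf [3] prove related bounds for eigenphase estimation. Jeffery and Witteveen [4] removed a logarithm from eigenphase threshold testing, and [1, Remark 1] anticipates that their algorithm could give $O(\sqrt n/\nu)$ for normal matrices. We obtain that bound directly.

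#### 1.2.2 Kernel tests and linear recurrences

Lemma 2 is a known technique, reproved in the form we need. It descends from span-program algorithms, applied to matrix inputs by Belovs [5], and from the effective spectral gap lemma of Lee, Mittal, Reichardt, Špalek and Szegedy [6]. Dalzell [7] and Li [8] treat linear systems through the kernels of augmented matrices. Dalzell, Li and Su [9] use the same uniform average of powers of a two-reflection walk.

Encoding a recurrence as one linear system is familiar from Berry [10] and Low and Su [11]. Dalzell and Su [12] rescale the blocks of such a system to implement spectral projectors under a spectral-set hypothesis. Our weights are a rescaling of a similar kind.

#### 1.2.3 Hankel matrices

The Cayley transform is the classical link between continuous and discrete stability. Lemma 3 combines it with the easy directions of the theorems of Kronecker and Nehari on the rank and norm of a Hankel matrix; see [13]. The weighted sum in that lemma is the squared Hilbert–Schmidt–Hankel norm of systems theory [14]. What we add is the observation that this norm controls the query cost of stability testing.

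## 2 Problem and access model

We write $\|\cdot\|$ for the Hilbert-space and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Inner products are linear in the second argument. Tuples of matrices form a Hilbert space under $\langle X,Y\rangle=\sum_k\operatorname{tr}(X_k^\dagger Y_k)$.

A unitary $U_A$ on $\mathbb C^{2^a}\otimes\mathbb C^n$ is an *exact normalized block-encoding* of $A$ if
$$
A=(\langle0^a|\otimes I)\,U_A\,(|0^a\rangle\otimes I).
$$
This forces $\|A\|\le1$. A query is one application of $U_A$ or $U_A^\dagger$, possibly controlled. An object is *known* if it does not depend on $U_A$. Known operations are free. This is the model of [1].

**Problem 1.** Given an exact normalized block-encoding of $A\in\mathbb C^{n\times n}$ and a known $\nu$ with $0<\nu\le\omega_A$, decide whether $A$ is Hurwitz.

Applying $A-\mathrm i(\operatorname{Im}\lambda)I$ to an eigenvector shows that every eigenvalue $\lambda$ satisfies $\nu\le|\operatorname{Re}\lambda|\le|\lambda|\le1$. We will use the following inequality, valid whenever $|\lambda|\le1$ and $\operatorname{Re}\lambda\ge\nu$:
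$$
\left|\frac{1-\lambda}{1+\lambda}\right|^2=1-\frac{4\operatorname{Re}\lambda}{|1+\lambda|^2}\le1-\nu. \tag{1}
$$

## 3 The lower bound

For $u\in[-1,1]$, define the self-adjoint unitary
$$
R(u)=\begin{pmatrix}u&\sqrt{1-u^2}\\ \sqrt{1-u^2}&-u\end{pmatrix}.
$$
For $u\ne u'$ and $1\le j\le n$, put
$$
U_0=R(u)\otimes I,\qquad U_j=U_0+\big(R(u')-R(u)\big)\otimes|j\rangle\langle j|.
$$
These self-adjoint unitaries are exact normalized block-encodings of $uI$ and $uI+(u'-u)|j\rangle\langle j|$.

**Lemma 1.** *Let $\eta=\|R(u')-R(u)\|$. An algorithm that accepts $U_0$ and rejects each of $U_1,\dots,U_n$, with error probability at most $\delta<1/2$, makes at least $(1-2\delta)\sqrt n/\eta$ queries.*

*Proof.* Defer all measurements. Let $\phi_j$ be the current state on oracle $U_j$, let $\hat U_j$ be the controlled query, and put
$$
\Delta=\Big(\sum_{j=1}^n\|\phi_j-\phi_0\|^2\Big)^{1/2}.
$$
Initially $\Delta=0$, and known unitaries preserve $\Delta$. A query replaces $\phi_j-\phi_0$ by
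$$
\hat U_j(\phi_j-\phi_0)+(\hat U_j-\hat U_0)\phi_0 .
$$
The operator $\hat U_j-\hat U_0$ has norm $\eta$ and is supported on index $j$, so $\sum_j\|(\hat U_j-\hat U_0)\phi_0\|^2\le\eta^2$. By the triangle inequality, each query increases $\Delta$ by at most $\eta$.

Acceptance probabilities differ by at most the trace distance of the final states, which is at most $\|\phi_j-\phi_0\|$. Hence $\Delta\ge(1-2\delta)\sqrt n$ at the end. ∎

**Theorem 1** ([1])**.** *For $0<\nu\le1$ and fixed error probability $\delta<1/2$, Problem 1 requires $\Omega(\sqrt n/\nu)$ queries, even for real diagonal $A$ and $a=1$.*

*Proof.* Take $u=-\nu$ and $u'=\nu$, so that $\eta=2\nu$. All the encoded matrices have $\omega_A=\nu$, and only the one encoded by $U_0$ is Hurwitz. ∎

## 4 Testing for a kernel vector using two reflections

The next lemma contains all the quantum computation needed for the upper bounds.

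**Lemma 2.** *Let $\mathcal H$ be a finite-dimensional Hilbert space and $\psi\in\mathcal H$ a known unit vector. Let $E,F:\mathcal H\to\mathbb C^n\otimes\mathbb C^m$ be known linear maps of norm at most $c$, where $c>0$, and set*
$$
L=E-(A\otimes I)F.
$$
*For every integer $T\ge1$, there is an algorithm making at most $2T$ queries to an exact normalized block-encoding of $A$ whose acceptance probability $p$ has the following properties.*

1. *$p\ge|\langle f,\psi\rangle|^2/\|f\|^2$ for every nonzero $f\in\ker L$.*
2. *$p=\langle\psi,y\rangle$ for some $y\in\mathcal H$ with $\|y\|\le1$ and $\|Ly\|\le2c/T$.*

*Proof.* Rescale so that $c=1$. Write $U=U_A\otimes I$, $\iota u=|0^a\rangle\otimes u$, and $D=(2I-E^\dagger E-F^\dagger F)^{1/2}$. The maps
$$
Jy=\tfrac1{\sqrt2}\,(Ey,\ \iota Fy,\ Dy),\qquad Vu=\tfrac1{\sqrt2}\,(u,\ -U^\dagger\iota u,\ 0)
$$
are isometries into the same direct sum, and $V^\dagger J=L/2$. The map $J$ is known, and $V$ is a known isometry followed by one controlled query. Thus the unitary
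$$
W=(I-2VV^\dagger)(2JJ^\dagger-I)
$$
costs two queries, with or without a control.

Prepare $T^{-1/2}\sum_{t=0}^{T-1}|t\rangle\otimes W^tJ\psi$ using $T-1$ controlled applications of $W$. Measure whether the first register is in the uniform superposition, and accept if it is. Then
$$
p=\|MJ\psi\|^2,\qquad M=\frac1T\sum_{t=0}^{T-1}W^t.
$$

For item 1, $Lf=0$ gives $V^\dagger Jf=0$. So $Jf$ is fixed by $W$, and hence by $M^\dagger$. Therefore $\langle Jf,MJ\psi\rangle=\langle f,\psi\rangle$, and Cauchy–Schwarz gives the claim.

For item 2, take $y=J^\dagger MM^\dagger J\psi$. Since $M$ is a normal contraction, $\|y\|\le1$ and $\langle\psi,y\rangle=p$. Moreover,
$$
V^\dagger W=-V^\dagger(2JJ^\dagger-I)=V^\dagger-LJ^\dagger ,
$$
so $LJ^\dagger=V^\dagger(I-W)$. It follows that
$$
\|Ly\|\le\|(I-W)M\|=\frac{\|I-W^T\|}{T}\le\frac2T. \qquad\blacksquare
$$

## 5 Determining stability using a weighted recurrence

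We first bound the solution of the recurrence when $A$ is stable.

**Lemma 3.** *Let $A$ be Hurwitz, with $\|A\|\le1$ and $\omega_A\ge\nu>0$, and let $C=(I+A)(I-A)^{-1}$. Then*
$$
\sum_{k\ge0}(k+1)\|C^k\|_F^2\le\frac{9n}{\nu^2}.
$$
*If $A$ is also normal, then $\sum_{k\ge0}\|C^k\|_F^2\le n/\nu$.*

*Proof.* Apply (1) to the eigenvalues of $-A$. It shows that $C$ has spectral radius at most $\sqrt{1-\nu}$. If $A$ is normal, then so is $C$. In that case $\|C^k\|_F^2\le n(1-\nu)^k$, which proves the second claim.

In general, the series $G(z)=\sum_{k\ge0}z^kC^k$ converges uniformly on $|z|=1$, and
$$
G(z)=(I-zC)^{-1}=(I-A)N(z)^{-1},\qquad N(z)=(1-z)I-(1+z)A.
$$
If $|1+z|\ge2/3$, then $\sigma_{\min}(N(z))\ge2\nu/3$, because $(1-z)/(1+z)$ lies on the imaginary axis. Otherwise $|1-z|\ge4/3$, and
$$
\sigma_{\min}(N(z))\ge|1-z|-|1+z|\ge2/3\ge2\nu/3.
$$
Hence $\|G(z)\|\le3/\nu$ on the unit circle.

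Now consider the block matrix $\Gamma=(C^{j+k})_{j,k=0}^{\ell}$. It is the product of the block column $(C^j)_j$ and the block row $(C^k)_k$, so its rank is at most $n$. For block vectors $x$ and $y$, with $z=e^{\mathrm i\theta}$,
$$
\langle y,\Gamma x\rangle=\frac1{2\pi}\int_0^{2\pi}\Big\langle\sum_jz^jy_j,\ G(z)\sum_kz^{-k}x_k\Big\rangle\,d\theta .
$$
Cauchy–Schwarz and Parseval's identity give $\|\Gamma\|\le3/\nu$. For $k\le\ell$, the block $C^k$ fills an antidiagonal of length $k+1$. Thus
$$
\sum_{k=0}^{\ell}(k+1)\|C^k\|_F^2\le\|\Gamma\|_F^2\le\operatorname{rank}(\Gamma)\,\|\Gamma\|^2\le\frac{9n}{\nu^2}.
$$
Let $\ell\to\infty$. ∎

**Theorem 2.** *For every $\delta\in(0,1/2)$, Problem 1 can be solved with error probability at most $\delta$ using*
$$
O\!\left(\frac{\sqrt{n\log(e/\nu)}}{\nu}\,\log\frac1\delta\right)
$$
*queries. If $A$ is promised to be normal, then $O\big(\frac{\sqrt n}{\nu}\log\frac1\delta\big)$ queries suffice.*

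*Proof.* By majority voting, it is enough to achieve error probability $1/3$.

*The algorithm.* Put $w_0=1$. For $k\ge1$, put $w_k=\nu\sqrt{k/18}$ in the general case and $w_k=\sqrt{\nu/2}$ in the normal case. Define
$$
\Lambda^2=n\sum_{k\ge1}\frac{(1-\nu)^{k-1}}{w_k^2}.
$$
In the normal case $\Lambda^2=2n/\nu^2$. In the general case $\Lambda^2\le18n\nu^{-2}\ln(e/\nu)$, because
$$
\sum_{k\ge1}\frac{(1-\nu)^{k-1}}k\le1+\sum_{k\ge1}\frac{(1-\nu)^k}k=1+\ln\frac1\nu.
$$
Choose $r\ge1$ with $\sqrt n\,(1-\nu)^{r/2}/w_r\le1/6$. For example, $r=\lceil\nu^{-1}\ln(648n/\nu^2)\rceil$ works in both cases.

Let $\mathcal H$ consist of the tuples $Y=(Y_0,\dots,Y_r)$ of $n\times n$ matrices in which $Y_0$ is a scalar multiple of $I$. Let $\psi=(I/\sqrt n,0,\dots,0)$. With $s_k=w_k/w_{k-1}\le2$, define
$$
(LY)_k=(I-A)Y_k-s_k(I+A)Y_{k-1},\qquad k=1,\dots,r.
$$
Left multiplication by $A$ acts on $r$-tuples of matrices as $A\otimes I_{nr}$. So $L=E-(A\otimes I)F$, where the known maps
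$$
(EY)_k=Y_k-s_kY_{k-1},\qquad (FY)_k=Y_k+s_kY_{k-1}
$$
have norm at most $3$. Run the test of Lemma 2 with $T=\lceil36\Lambda\rceil$, and answer "Hurwitz" exactly when it accepts. This takes $O(\Lambda)$ queries, as required.

*If $A$ is Hurwitz,* then $f=(w_kC^k)_{k=0}^r$ lies in $\ker L$, and $\langle f,\psi\rangle=\sqrt n$. For either choice of weights, Lemma 3 gives $\|f\|^2\le n+n/2$. Item 1 of Lemma 2 yields $p\ge2/3$.

*If $A$ is not Hurwitz,* choose a unit vector $v$ with $v^\dagger A=\lambda v^\dagger$ and $\operatorname{Re}\lambda\ge\nu$. Put $\mu=(1-\lambda)/(1+\lambda)$, so that $|\mu|^2\le1-\nu$ by (1). Item 2 of Lemma 2 supplies $Y\in\mathcal H$ with
$$
Y_0=\frac{p}{\sqrt n}\,I,\qquad\|Y\|\le1,\qquad\|LY\|\le\frac6T.
$$
The scalars $\xi_k=v^\dagger Y_kv/w_k$ satisfy
$$
v^\dagger(LY)_kv=w_k(1+\lambda)(\mu\xi_k-\xi_{k-1}).
$$
Multiply by $\mu^{k-1}/(w_k(1+\lambda))$ and sum over $k$. The right side telescopes to $\mu^r\xi_r-\xi_0$, so
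$$
\frac p{\sqrt n}=\xi_0=\mu^r\xi_r-\sum_{k=1}^r\frac{\mu^{k-1}}{w_k(1+\lambda)}\,v^\dagger(LY)_kv.
$$
We have $|\xi_r|\le1/w_r$, $|1+\lambda|\ge1$, and $|v^\dagger(LY)_kv|\le\|(LY)_k\|_F$. Cauchy–Schwarz therefore gives
$$
p\le\frac{\sqrt n\,|\mu|^r}{w_r}+\frac6T\left(n\sum_{k=1}^r\frac{|\mu|^{2(k-1)}}{w_k^2}\right)^{1/2}. \tag{2}
$$
The first term is at most $1/6$, and the second is at most $6\Lambda/T\le1/6$. Hence $p\le1/3$. ∎

## 6 Extensions

Neither result in this section is needed for Theorems 1 and 2.

### 6.1 A margin on the stable side only

The rejection argument used only one eigenvalue, so the promise can be dropped on that side at a small cost.

**Proposition 1.** *Let $0<\nu\le1$. Given an exact normalized block-encoding of $A$, one can distinguish "$A$ is Hurwitz and $\omega_A\ge\nu$" from "$A$ is not Hurwitz", with error probability at most $1/3$, using $O(\sqrt{n\log(en/\nu)}/\nu)$ queries.*

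*Proof.* Use the general weights, with $r=\lceil648n/\nu^2\rceil$ and $T=\lceil36\sqrt{18n\ln(er)}/\nu\rceil$. The Hurwitz case is unchanged. Otherwise some eigenvalue has $\operatorname{Re}\lambda\ge0$, so $|\mu|\le1$ and $|1+\lambda|\ge1$. Inequality (2) still holds. Since $w_r^2\ge36n$ and $\sum_{k\le r}1/k\le\ln(er)$, each of its terms is at most $1/6$. ∎

### 6.2 A supplied projector

The proof in [1] passes through a zero test for idempotents. Lemmas 1 and 2 also recover its query bounds.

**Proposition 2** ([1, Theorem 3])**.** *Let $P\in\mathbb C^{n\times n}$ be idempotent. Suppose the oracle is an exact normalized block-encoding, with $b$ ancillas, of a matrix $B$ satisfying $\|P-\beta B\|\le\epsilon\le1/(4\sqrt n)$, where $\beta>0$ and $\epsilon$ are known.*

*If $b\ge1$ and $\beta+\epsilon\ge1$, then deciding whether $P=0$ with error probability $\delta\in(0,1/2)$ takes $O(\beta\sqrt n\log(1/\delta))$ queries, and $\Omega(\beta\sqrt n)$ are necessary for fixed $\delta$. Otherwise no query is needed.*

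*Proof.* A nonzero idempotent has norm at least $1$, so $\beta+\epsilon<1$ forces $P=0$. Assume $\beta+\epsilon\ge1$, so that $\beta\ge3/4$. If $b=0$, then $B$ is unitary and $\|P\|\ge\beta-\epsilon>0$. Now let $b\ge1$.

For the upper bound, apply Lemma 2 to pairs $(Y_0,Y_1)$ with $Y_0$ a scalar multiple of $I$, taking
$$
LY=\frac{Y_1}{2\beta\sqrt n}-BY_0,\qquad\psi=(I/\sqrt n,0),\qquad c=1,\qquad T=\lceil80\beta\sqrt n\rceil.
$$
If $P=0$, then $\|2\beta B\|_F\le1/2$, and the kernel vector $(I/\sqrt n,2\beta B)$ gives $p\ge4/5$. If $P\ne0$, then $\|2\beta B\|_F\ge3/2$. Item 2 supplies $Y_1$ with $\|Y_1\|_F\le1$ and $\|Y_1-2p\beta B\|_F\le1/20$, so $p\le7/10$. These cases are separated by $O(\log(1/\delta))$ repetitions.

For the lower bound, apply Lemma 1 with $u=0$ and $u'=\min\{1,1/\beta\}$, adding $b-1$ idle ancillas. Since $|1-\beta u'|\le\epsilon$, the oracles are valid for $P=0$ and $P=|j\rangle\langle j|$. Finally, $\eta\le2u'\le2/\beta$. ∎

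## 7 Conclusions and open questions

Given an exact normalized block-encoding and a margin $\nu\le\omega_A$, one kernel test on a weighted recurrence decides Hurwitz stability. The bounded-error query complexity is $\Theta(\sqrt n/\nu)$ for normal matrices, and it is within a factor $O(\sqrt{\log(e/\nu)})$ of this for general matrices. That factor comes from the harmonic sum defining $\Lambda$. We do not know whether it is necessary.
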